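\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ov}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Liquid and glassy equilibrium dynamics on the kinetic energy of random recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The slow points of a chaotic recurrent network can be explored by Langevin dynamics on its kinetic energy. Here we determine rigorously how much of its initial state this dynamics remembers, at every gain $g$ and temperature $T>0$. We assume $\tanh$ units, independent Gaussian couplings and an equilibrium start, and we send the network size to infinity before the time. The Boltzmann measure is always paramagnetic, but the autocorrelation converges to the largest solution of two explicit scalar equations, which may be nonzero. For $g\le 3/2$ memory is lost at every temperature, although the onset of chaos is at $g=1$. At large gain the dynamics is glassy for $T\le cg^2$ and loses memory for $T\ge g^2$. As $T\to0$ at $g>1$, an explicit Gaussian integral, unless it vanishes, decides by its sign whether the dynamics freezes. If it is positive, the long-time mean squared displacement of the activity vanishes like $\sqrt T$, with an explicit prefactor. We also obtain the opening angle of the cloud of visited states, and show that no positive temperature reproduces the mean-field activity distribution of the chaotic network.
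\end{abstract}

\maketitle

\section{Introduction}
A random recurrent neural network (RNN) becomes chaotic when its synaptic gain $g$ exceeds one~\cite{SCS}. At the same gain the expected number of fixed points becomes exponentially large~\cite{Stub,Touboul}. Such points are usually located by minimizing the squared speed of the network, its kinetic energy~\cite{SB}. Adding thermal noise to the minimization gives a Langevin dynamics with a Boltzmann measure~\cite{Qiu}. Gradient dynamics of this kind has been used to suppress chaos~\cite{Freeze} and to build a generative model~\cite{NLM}.

Zhang and Huang~\cite{ZH} compared the Langevin dynamics with the chaotic network at equal mean kinetic energy. In their simulations at $g=1.5$ the two activity distributions looked alike, while the two trajectories filled clouds around different centroids. They asked whether this picture survives in the thermodynamic limit. Wang and Huang~\cite{WH} then computed the Boltzmann measure with the replica method and found it paramagnetic and Gaussian. Their numerical Franz--Parisi potential suggested a dynamical transition at low temperature, which they left open. Both questions concern the same property. Does the gradient dynamics stay in a small part of the slow region, and if so, is this a consequence of chaos and its many fixed points?

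For mean-field glasses, physics predicts that the plateau of the equilibrium autocorrelation is the largest solution of a static self-consistency equation~\cite{KT,FP}. On sparse graphs that equation describes reconstruction on trees~\cite{MM}, which is tied to relaxation times by rigorous inequalities~\cite{MS}. For spherical spin glasses the prediction has been proved through closed equations for correlation and response~\cite{DS}. The nonlinearity of the neurons prevents such a closure here.

In this work we prove the plateau formula for the kinetic energy of the Gaussian $\tanh$ network, at all gains and temperatures, for an equilibrium start and with the size sent to infinity first (Theorem~\ref{t2}). The proof does not solve a dynamical mean-field equation. It applies the cavity method to the Dirichlet form of the dynamics. We then show that glassiness does not follow from chaos: for $g\le3/2$ it is absent at every temperature, whereas it is present at large gain (Theorem~\ref{t3}). Freezing as $T\to0$ is governed by the sign of one Gaussian integral (Theorem~\ref{t4}). Along the way we prove the static predictions of Ref.~\cite{WH} (Theorem~\ref{t1}), and we determine the limiting geometry of the Langevin cloud of Ref.~\cite{ZH} (Corollary~\ref{c1}).

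\section{Model setting and cavity equations}
The network has currents $x\in\mathbb R^N$, activities $m=\phi(x)$ with $\phi=\tanh$, and velocity
\begin{equation}
F(x)=-x+J\phi(x).
\end{equation}
The $N^2$ couplings are independent centered Gaussians of variance $g^2/N$. The original RNN is $\dot x=F(x)$. We study the gradient dynamics
\begin{equation}\label{lang}
dx_t=-\nabla E(x_t)\,dt+\sqrt{2T}\,dB_t,\qquad E(x)=\tfrac12|F(x)|^2 .
\end{equation}
Let $\gamma_S$ denote the centered Gaussian density with covariance $S$, where a scalar stands for a multiple of the identity. Equation~\eqref{lang} is reversible for
\begin{equation}
\mu_J(dx)=Z^{-1}\gamma_T(F(x))\,dx,\qquad Z=\int\gamma_T(F(x))\,dx .
\end{equation}
We always draw $x_0$ from $\mu_J$. This is the state reached after a long wait at fixed $N$. The symbols $\PP$ and $\E$ refer to couplings, initial state and noise together. We write $\ov uv=u\cdot v/N$ for overlaps, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

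Let $Q(d)=\E\phi^2(\sqrt d\,z)$ with $z$ standard Gaussian. Since $Q(d)/d$ is strictly decreasing, the equation
\begin{equation}\label{Delta}
\Delta=T+g^2Q(\Delta)
\end{equation}
has exactly one solution. We set $q=Q(\Delta)$.

The memory of the dynamics will be described by a pair $(p,r)\in[0,q]\times[0,T]$, with $p$ for the activity and $r$ for the velocity. Put
\begin{equation}\label{chan}
V=\Delta-g^2p,\quad A=\frac{g^2r}{T^2},\qquad X=\omega+\sqrt V\xi,\quad Y=\sqrt A\,\phi(X)+\zeta,
\end{equation}
where $\omega,\xi,\zeta$ are independent centered Gaussians of variances $g^2p,1,1$. Here $\omega$ is the frozen part of the input to a neuron, and $Y$ is the frozen part of the feedback from the neurons that it drives. Define
\begin{equation}\label{Psi}
\Psi(p,r)=\Big(\E\big[\E[\phi(X)|\omega,Y]^2\big],\ \frac{T^2}{V}\,\E\big[\E[\xi|\omega,Y]^2\big]\Big).
\end{equation}
Maps of this form are familiar from Bayesian generalized linear models~\cite{GLM}. The map $\Psi$ sends the rectangle into itself and is nondecreasing in both arguments (Appendix~\ref{aC}). By Tarski's theorem it has a largest fixed point $(p_*,r_*)$, and
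\begin{equation}\label{tarski}
(p,r)\le\Psi(p,r)\quad\Longrightarrow\quad(p,r)\le(p_*,r_*),
\end{equation}
with inequalities read by components. The origin is always a fixed point.

\section{Analysis of the gradient dynamics}
\subsection{Single-time distribution and effective temperature}
\begin{theorem}\label{t1}
Fix $g,T>0$. Then $N^{-1}\ln Z\to0$ in probability. Let $x^1,x^2$ be independent samples from $\mu_J$. The empirical law of $(x^1_i,F_i(x^1),x^2_i,F_i(x^2))$ converges in probability, weakly and with second moments, to that of two independent copies of $(h+\sqrt Tz,-\sqrt Tz)$. Here $h$ and $z$ are independent centered Gaussians of variances $g^2q$ and $1$.
\end{theorem}
The proof is in Appendix~\ref{aA}. The currents are thus Gaussian with variance $\Delta$, the mean squared speed is $T$, and two samples are orthogonal, as predicted in Ref.~\cite{WH}. There is no static transition.

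In the stationary dynamical mean-field theory (DMFT) of the chaotic network, the variance $\Delta_0>0$ and the mean squared speed $\Gamma_0$ obey $\Delta_0=-\Gamma_0+g^2Q(\Delta_0)$~\cite{ZH}. This is Eq.~\eqref{Delta} at the negative temperature $-\Gamma_0$, whereas matching kinetic energies gives $T=+\Gamma_0$. Since $Q(d)/d$ decreases, $\Delta>\Delta_0$ for every $T>0$. No positive temperature therefore reproduces the DMFT distribution. Near $g=1$ the difference of the variances was already noted in Ref.~\cite{WH}.

\subsection{Long-time limit of the autocorrelation}
\begin{theorem}\label{t2}
For every $g,T>0$, the dynamics~\eqref{lang} started from $\mu_J$ satisfies
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\E\Big[\big|\ov{\phi(x_0)}{\phi(x_t)}-p_*\big|+\big|\ov{F(x_0)}{F(x_t)}-r_*\big|\Big]=0 .
\end{equation}
\end{theorem}
Appendices~\ref{aB} and~\ref{aC} give the proof, which has two halves. First, a slowly varying observable can be correlated with one neuron only through the frozen parts of its two cavity fields. This gives $(p,r)\le\Psi(p,r)$ for the plateau. Second, we insert a function of the cavity fields into the variational formula for the resolvent of the generator. Its Dirichlet energy costs no more than adding independent noise to these fields. This gives the reverse inequality for the autocorrelations averaged over any finite time scale. As that scale grows, the averages move continuously down from $(q,T)$ and cannot cross a fixed point.

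\subsection{Liquid and glassy phases}
We call $(g,T)$ \emph{liquid} if $p_*=r_*=0$, and \emph{glassy} if $p_*>0$.
\begin{theorem}\label{t3}
(a) If $g\le3/2$, then $(g,T)$ is liquid for every $T>0$. It is also liquid whenever $T\ge g^2$.

(b) There are $c,g_0>0$ such that $p_*\ge1/2$ whenever $g\ge g_0$ and $0<T\le cg^2$.
\end{theorem}
The proof is in Appendix~\ref{aD}. For $1<g\le3/2$ the network is past the onset of chaos, yet the equilibrium gradient dynamics decorrelates in a time independent of $N$ at each positive temperature. At large gain, lowering the temperature produces a dynamical transition that the free energy does not detect.

\subsection{Freezing at $T\to0^+$}
Fix $g>1$. Let $\Delta_*>0$ solve $\Delta_*=g^2Q(\Delta_*)$, and let $\E_*$ average over a centered Gaussian current of variance $\Delta_*$. The Gaussian Poincar\'e inequality gives $g^2\E_*\phi'^2>1$. Hence the first equation below has a unique root $s_*>0$, and we define $\kappa(g)$ by the second:
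\begin{equation}\label{kappa}
g^2\,\E_*\frac{\phi'^2}{1+s_*\phi'^2}=1,\qquad
\kappa(g)=\E_*\frac{\phi''^2\,(2s_*\phi'^2-1)}{(1+s_*\phi'^2)^3}.
\end{equation}
The first equation also governs the Jacobian determinant in Refs.~\cite{Stub,Touboul}. By Theorem~\ref{t2}, the long-time mean squared displacement of the activity is $2(q-p_*)$.
\begin{theorem}\label{t4}
Fix $g>1$ and let $T\to0^+$. If $\kappa(g)<0$, then $\liminf(q-p_*)>0$. If $\kappa(g)>0$, then
\begin{equation}
q-p_*=\frac{1+o(1)}{g^3}\sqrt{\frac{2T}{\kappa(g)}} .
\end{equation}
Moreover $\kappa(g)<0$ for $1<g\le3/2$, and $\kappa(g)>0$ for all large $g$.
\end{theorem}
The proof is also in Appendix~\ref{aD}. In neither case is the displacement of order $T$, as it would be in a uniformly convex well around a fixed point. A rough quadrature, used in no proof, places a sign change of $\kappa$ near $g=5$.

\subsection{Geometric structure of the stationary activity}
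Following Ref.~\cite{ZH}, consider the centroid $c_G=\tau^{-1}\int_0^\tau\phi(x_t)dt$ and its angle $\psi$ with a sample $\phi(x_t)$, $t\in[0,\tau]$. Let $c_R\ne0$ be any vector that is independent of the Langevin trajectory given $J$, such as the centroid of an independently started trajectory of the original RNN. Let $\theta$ be the angle between $c_R$ and $c_G$.
\begin{corollary}\label{c1}
As $N\to\infty$ and then $\tau\to\infty$, we have $\cos\psi\to\sqrt{p_*/q}$ and $\theta\to\pi/2$ in probability.
\end{corollary}
\begin{proof}
By Lemma~\ref{l2} we may replace overlaps by their mean $C_N(t)$. By Eq.~\eqref{spec} this function is positive, decreasing and Lipschitz uniformly in $N$. Let $\bar C$ be its average over $[0,\tau]$, which is bounded away from zero at fixed $\tau$. If $p_*>0$, both $\ov{\phi(x_t)}{c_G}$ and $\ov{c_G}{c_G}$ tend to $p_*$. If $p_*=0$, the first is at most $2\bar C$ and the second at least $\bar C$, so $0\le\cos\psi\le2\sqrt{\bar C/q}\to0$ in the limit. Finally, normalize $\ov{c_R}{c_R}=1$. Cauchy--Schwarz and Theorem~\ref{t1} give $\mu_J(\ov{c_R}m^2)\le[\mu_J^{\otimes2}(\ov{m^1}{m^2}^2)]^{1/2}\to0$, so $\ov{c_R}{c_G}\to0$.
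\end{proof}
At the gain $g=1.5$ of Ref.~\cite{ZH}, the Langevin cloud therefore opens to $\psi=\pi/2$ at every temperature, and its centroid shrinks to zero. A persistent cap exists exactly in the glassy phase. The centroid is orthogonal to that of the chaotic cloud, but it is equally orthogonal to any other direction chosen from the couplings.

\section{Conclusion}
For the Gaussian $\tanh$ network in equilibrium, two scalar equations give the long-time memory of the Langevin dynamics on the kinetic energy. They show that the onset of chaos and the onset of glassiness occur at different gains, and that freezing at low temperature, where $\kappa>0$, follows a square-root law.

Several questions remain. We have not treated a start out of equilibrium, or times that grow with $N$. We have not located the phase boundary at intermediate gain, so we neither confirm nor exclude the transition suggested at $g=2.5$ in Ref.~\cite{WH}; Theorem~\ref{t2} reduces this to the fixed points of $\Psi$. We have not shown that $\kappa$ changes sign only once. The comparison of variances uses the stationary DMFT of the chaotic network, which we do not derive.

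\appendix

\section{The Boltzmann measure}\label{aA}
Constants $c,C$ do not depend on $N$, and all bounds are meant for large $N$. Appendices~\ref{aA} and~\ref{aB} hold unchanged for a gain $g+O(1/N)$. We use that $\|J\|\le3g$ outside an event of exponentially small probability, and that $\|J\|^2$ has bounded exponential moments of every order.

Since $|F(x)+x|\le\|J\|\sqrt N$, comparison with Gaussian integrals gives $\mu_J(e^{|F|^2/4T})\le e^{CN(1+\|J\|^2)}$. By Jensen's inequality, for every fixed $\lambda$,
\begin{equation}\label{apriori}
\mu_J(\ov FF)\le C(1+\|J\|^2),\qquad \E e^{\lambda\ov FF}\le C_\lambda .
\end{equation}

We use planting, as in Ref.~\cite{ACO}. For $\ell=1,2$ let $\mathbb A_\ell$ be $Z^\ell$ times the law of $(J,x^1,\dots,x^\ell)$. Its mass is $\E Z^\ell$. Integrating out $J$, the rows $x_i\in\mathbb R^\ell$ have density
\begin{equation}
\prod_i\gamma_\Sigma(x_i),\qquad\Sigma_{ab}=T\delta_{ab}+g^2\ov{m^a}{m^b}.
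\end{equation}
Given these rows, the $F_i\in\mathbb R^\ell$ are independent Gaussians with mean $-T\Sigma^{-1}x_i$ and covariance $TI-T^2\Sigma^{-1}$.

Divide the range of $\Sigma$ into $O(N^3)$ cells, each with a fixed matrix $S$ such that $\Sigma\preceq S\preceq\Sigma+2I/N$. Since $\Sigma\succeq TI$, on each cell
\begin{equation}\label{dom}
\prod_i\gamma_\Sigma(x_i)\le C\prod_i\gamma_S(x_i).
\end{equation}
In particular $\E Z^\ell\le CN^3$. Let $\bar\Sigma$ be the mean of $\Sigma$ under the product measure on the right. Monotonicity of $Q(d)/d$ gives $|\bar\Sigma_{aa}-S_{aa}|\ge T|S_{aa}-\Delta|/\Delta$. The Hermite expansion of the odd function $\phi$ gives
\[
|\bar\Sigma_{12}|\le|S_{12}|\;g^2\sqrt{Q(S_{11})Q(S_{22})/(S_{11}S_{22})},
\]
and the factor multiplying $|S_{12}|$ equals $1-T/\Delta$ when $S_{11}=S_{22}=\Delta$. Together these imply $\|S-\Delta I\|\le C\|S-\bar\Sigma\|$. Hoeffding's inequality on each cell yields
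\begin{equation}\label{hoef}
\mathbb A_\ell\big(\|\Sigma-\Delta I\|>N^{-0.1}\big)\le e^{-cN^{0.8}}.
\end{equation}
On the remaining cells, use~\eqref{dom}, the conditional law of $F$ and Bernstein's inequality. For any bounded Lipschitz or quadratic test function, a fixed deviation of its empirical mean from the limit in Theorem~\ref{t1} then has $\mathbb A_2$-mass at most $e^{-cN}$ on these cells.

Theorem~\ref{t1} follows once we show that $|\ln Z|\le N^{0.6}$ with probability tending to one. The upper bound is Markov's inequality. For $\ell=1$,
\begin{equation}\label{ratio}
\ln\frac{\gamma_\Sigma(x)}{\gamma_\Delta(x)}=\frac N2\Big[\ln\frac\Delta\Sigma+\ov xx\Big(\frac1\Delta-\frac1\Sigma\Big)\Big].
\end{equation}
With $\gamma_\Delta$-probability at least $1/2$, both $\Sigma$ and $\ov xx$ are within $CN^{-1/2}$ of $\Delta$, and then~\eqref{ratio} is $O(1)$. So $\E Z\ge c$, and the Paley--Zygmund inequality gives $\PP(Z\ge c/2)\ge cN^{-3}$. Next, $\nabla_J\ln Z=-\mu_J(Fm^{\top})/T$. By~\eqref{apriori}, $\ln Z$ is $CN$-Lipschitz in the Hilbert--Schmidt norm on the convex set $\|J\|\le3g$. A Lipschitz extension has Gaussian tails on the scale $\sqrt N$. Its median is therefore at least $-C\sqrt{N\ln N}$, and the lower bound follows.\qed

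\section{Cavity fields and self-averaging}\label{aB}
Write $x=(x_1,x')$, and mark with a prime the network without neuron $1$. It has size $N-1$ and gain $g\sqrt{1-1/N}$. Let $a=(J_{1j})_{j>1}$ and $b=(J_{j1})_{j>1}$. Let $\PP'$ be the law of $(J,x')$ with $x'\sim\mu_{J'}$. Under $\PP'$ the vectors $a,b$ are independent of each other and of the primed system. Define
\begin{equation}
h=a\cdot m',\qquad k=-b\cdot F'/T,\qquad w=\gamma_T(h-x_1)\,e^{km_1-g^2m_1^2/2T},
\end{equation}
and $W(h,k)=\int w\,dx_1\le e^{|k|}$. Given the primed system, $h$ and $k$ are independent centered Gaussians. By~\eqref{apriori} they have bounded exponential moments of every order under $\PP'$.

\begin{lemma}\label{l1}
Let $\tilde w$ be the density of $\PP$ with respect to $\PP'\otimes dx_1$. There are events $\Omega_N\subset\{\|J\|\le3g\}$, depending only on $J$ and of probability tending to one, on which
\begin{equation}\label{cav}
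\int|\tilde w-w|\,dx_1\le o(1)\,e^{|k|}
\end{equation}
with a deterministic $o(1)$. On $\Omega_N$, $\tilde w$ is bounded above and below on bounded sets of $(x_1,h,k)$. All moments of $\int\tilde w\,dx_1$ under $\PP'$ are bounded, and so are all exponential moments of $F_1$ and $(J^\top F)_1$ under $\PP$.
\end{lemma}
\begin{proof}
Expanding $|F|^2$ gives $\tilde w=w_N/\mathcal Z$, where
\[
w_N=\gamma_T(h+J_{11}m_1-x_1)\,e^{km_1-|b|^2m_1^2/2T},\qquad\mathcal Z=\mu_{J'}\Big(\int w_Ndx_1\Big).
\]
If $|J_{11}|+\big||b|^2-g^2\big|\le\epsilon\le1$, then $\int|w_N-w|dx_1\le C\epsilon e^{|k|}$. By Theorem~\ref{t1}, the fields $(h,k)$ of two primed replicas converge in law to independent Gaussian pairs with variances $(g^2q,g^2/T)$. For such a pair $W$ has mean one. So the first two moments of $\mu_{J'}(W)$ tend to one, and $\mathcal Z\to1$ in probability. This proves the statements about $\Omega_N$.

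For the moments, note that
\[
\int w_Ndx_1\ge e^{-|k|-C(1+\|J\|^2)},\qquad\int e^{\lambda(1+|J_{11}|)|F_1|}w_Ndx_1\le e^{|k|+C_\lambda(1+\|J\|^2)} .
\]
The first bound and Jensen's inequality control all moments of $1/\mathcal Z$. Now use H\"older's inequality and $(J^\top F)_1=J_{11}F_1-Tk+|b|^2m_1$.
\end{proof}
In particular $\PP$ and $w\,\PP'\otimes dx_1$ differ by $o(1)$ in total variation.

From now on $v$ stands for either of the vector-valued functions $m$ and $F$. Let $P_t$ be the semigroup of~\eqref{lang}, and put $C^v_N(t)=\E\ov{v(x_0)}{v(x_t)}$.

\begin{lemma}\label{l2}
Fix $t\ge0$. (i) The Jacobian matrix of $P_tv$ satisfies $\E\|\nabla P_tv\|^2=o(N)$. (ii) $\ov{v(x_0)}{v(x_t)}-C_N^v(t)\to0$ in $L^2$. (iii) $C_N^v(t)$ and its primed version differ by $o(1)$.
\end{lemma}
\begin{proof}
We have $\nabla E=(\mathrm{diag}(\phi'(x))J^\top-I)F$, and so
\[
|\nabla E(x)-\nabla E(y)|\le M(x)|x-y|,\qquad M(x)=\max_i|(J^\top F(x))_i|+(1+\|J\|)^2 .
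\]
Put $\Lambda=\exp\int_0^tM(x_s)ds$. Stationarity, Jensen's inequality and Lemma~\ref{l1} give $\E\Lambda^4\le(\E e^{4ntM})^{1/n}\le C_nN^{1/n}$ for every $n$. If $y$ solves~\eqref{lang} with the same noise and an extra drift $d_s$, Gronwall's lemma gives
\begin{equation}\label{gron}
|x_t-y_t|\le\Lambda\Big(|x_0-y_0|+\int_0^t|d_s|ds\Big).
\end{equation}
Since $v$ is $(1+\|J\|)$-Lipschitz, (i) follows by taking $d_s=0$.

(ii) Under $\mathbb A_1$, given $x_0$, the couplings can be written as
\[
J=\frac{g^2}{N\Sigma}\,x_0m^\top+\frac g{\sqrt N}\,G\Big(I+\frac{g^2}{NT}mm^\top\Big)^{-1/2},\qquad m=\phi(x_0),
\]
with $G$ a standard Gaussian matrix. Let $\mathbb G$ be the Gaussian law under which $x_0\sim\gamma_\Delta$, $G$ and $B$ are independent. Consider the event on which
\[
|\Sigma-\Delta|\le N^{-0.1},\quad Z\ge e^{-N^{0.6}},\quad\|J\|\le3g,\quad\Lambda\le N^{0.01},
\]
and $|x_0|+|x_t|+\int_0^t|x_s|ds\le C\sqrt N$. By Appendix~\ref{aA} and stationarity its $\PP$-probability tends to one. On it, $d\PP/d\mathbb G\le e^{CN^{0.9}}$ by~\eqref{ratio}.

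Take two subsets of this event whose $\PP$-probabilities are bounded below. Their $\mathbb G$-probabilities are at least $e^{-CN^{0.9}}$. By Gaussian isoperimetry~\cite{Borell}, two sets of Gaussian measure at least $e^{-u}$, $u\ge1$, contain points at Cameron--Martin distance $O(\sqrt u)$. We thus find data $(x_0,G,B)$ in one set and $(y_0,\tilde G,\tilde B)$ in the other at distance $O(N^{0.45})$. Their couplings satisfy $\|J-\tilde J\|\le CN^{-0.05}$. The second trajectory solves the equation of the first with an extra drift, due to $\tilde J-J$ and $\tilde B-B$, for which $\int_0^t|d_s|ds\le CN^{0.45}$. By~\eqref{gron}, the two values of the overlap differ by $O(N^{-0.04})$. Applied to sublevel and superlevel sets, this shows that the overlap concentrates at its median. The moment bound~\eqref{apriori} gives (ii).

(iii) Let $y$ follow the dynamics with couplings $J^0=0\oplus J'$. It consists of the primed dynamics and an independent Ornstein--Uhlenbeck coordinate, and its stationary law is $\PP^0=\PP'\otimes\gamma_T$. By Lemma~\ref{l1}, $(x_1,h,k)$ is tight under $\PP$, so events of vanishing $\PP^0$-probability have vanishing $\PP$-probability. Replacing $J$ by $J^0$ changes both $\nabla E(y)$ and $F(y)$ by vectors of norm at most
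\[
C(1+\|J\|)^2\big(1+|y_1|+|h(y)|+|k(y)|\big).
\]
This bound and its time integral are tight when $y$ starts from $\PP^0$, hence also when $y_0=x_0$ is drawn from $\PP$. By~\eqref{gron} the overlaps of the two trajectories differ by $o(1)$ in probability. By (ii) they concentrate at $C_N^v(t)$ and at its primed version.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{aC}
\subsection{The single-neuron model}
Take independent Brownian motions $\beta^1,\beta^2$ and set
\[
h=\beta^1_{g^2q},\quad k=\beta^2_{g^2/T},\quad\omega=\beta^1_{g^2p},\quad\eta=\beta^2_A .
\]
Let $\E_w$ denote expectation under Wiener measure times $w\,dx_1$. This is a probability measure that does not depend on $(p,r)$. Under it, $x_1-h$ is a Gaussian of variance $T$ independent of $\beta^1$, and $\beta^2$ has drift $\phi(x_1)$. So $(x_1,\omega,\eta)$ has the law of $(X,\omega,\sqrt AY)$ in~\eqref{chan}.

Put $m_\circ=\phi(x_1)$, $F_\circ=h-x_1$ and $\hat v(\omega,\eta)=\E_w[v_\circ|\omega,\eta]$. The conditional density of $x_1$ is proportional to
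\begin{equation}\label{post}
\gamma_V(x_1-\omega)\,e^{\eta\phi(x_1)-A\phi^2(x_1)/2}.
\end{equation}
The functions $\hat m$ and $\hat F$ are the averages of $\phi(x_1)$ and $T(\omega-x_1)/V$ under~\eqref{post}, which defines them for all real $\omega,\eta$. Hence
\[
\Psi(p,r)=(\E_w\hat m^2,\E_w\hat F^2).
\]
By the Markov property, $\hat v$ is also the conditional mean given the two paths up to times $g^2p$ and $A$. So $\Psi$ is nondecreasing. Its components are strictly below $q$ and $T$, because~\eqref{post} is not a point mass.

The relative entropy of~\eqref{post} with respect to its Gaussian factor is $O(1+|\eta|)$. So is, therefore, the mean of $(x_1-\omega)^2$. It follows that $\hat F=O(\sqrt{1+|\eta|})$, and that the first derivatives of $\hat v$, being given by covariances, are $O(1+|\eta|)$. Since $\phi$ is increasing, $\partial_\omega\hat m>0$ and $\partial_\eta\hat F<0$. Consequently $\hat m$ is not affine in $\omega$ for any $\eta$, and $\hat F$ is not affine in $\eta$ for any $\omega$.

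\subsection{Spectral measures}
The generator $L$ of~\eqref{lang} is self-adjoint on $L^2(\mu_J)$, with Dirichlet form $T\mu_J(|\nabla f|^2)$. Let $\nu_N^v$ be the spectral measure of $-L$ for the coordinate $v_1$, averaged over $J$. By exchangeability of the neurons,
\begin{equation}\label{spec}
C_N^v(t)=\int e^{-tu}\nu_N^v(du),\qquad\int u\,\nu^v_N(du)=T\,\E|\nabla v_1|^2\le C .
\end{equation}
Pass to a subsequence along which $\nu^m_N$ and $\nu_N^F$ converge weakly. The limits $\nu^m,\nu^F$ have masses $q,T$, and we write $C^v$ for their Laplace transforms. By Lemma~\ref{l2}(iii) the primed system has the same limits. Set $(p,r)=(\nu^m\{0\},\nu^F\{0\})$.

It suffices to show that $(p,r)=(p_*,r_*)$ for every such subsequence. Indeed, the set of subsequential limits is compact, so Dini's theorem makes the convergence $C^v(t)\downarrow\nu^v\{0\}$ uniform on it. Lemma~\ref{l2}(ii) then gives the theorem.

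By reversibility, $\ov{P_sv}{P_tv}(x_0)$ is the conditional mean of $\ov{v(x_{-s})}{v(x_t)}$ given $J$ and $x_0$. Thus, in both systems,
\begin{equation}\label{PP}
\ov{P_sv}{P_tv}\to C^v(s+t)\quad\text{in }L^2 .
\end{equation}

\subsection{Upper bound}
Choose $t_N\to\infty$ so slowly that $\ov v{P_{t_N}v}$ and $\ov{P_{t_N}v}{P_{t_N}v}$ converge in $L^2$ to $\nu^v\{0\}$ in both systems. Define the frozen fields
\[
\omega=a\cdot P'_{t_N}m',\qquad\eta=-b\cdot P'_{t_N}F'/T .
\]
Given the primed system, $(h,k,\omega,\eta)$ is Gaussian, with covariances proportional to overlaps. Under $\PP'$ it therefore converges in law to the Brownian vector above, with parameters $(p,r)$. By Lemma~\ref{l1}, under $\PP$ it converges jointly with $x_1$ to its law under $\E_w$, and $\hat v(\omega,\eta)$ has bounded moments. We claim that
\begin{equation}\label{slow}
\E\big[f\,(v_1-\hat v(\omega,\eta))\big]\to0
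\end{equation}
for every uniformly bounded sequence $f=f_N(J,x)$ with $\E|\nabla f|^2\to0$.

Let $U=\int w\,(v_\circ-\hat v)\,dx_1$. It is a continuous function of the four fields, bounded by $Ce^{|k|}(1+|\eta|)$. Under the Brownian law its conditional mean given $(\omega,\eta)$ is zero. Consider $\E'(P_t'U)^2=\E'[U(x_0')U(x'_{2t})]$, and condition on the primed trajectory. By the spectral theorem, $\omega$ and $\eta$ change between the two times by $O(t/t_N)$ in mean square. The remainders $h-\omega$ and $k-\eta$ at both times are asymptotically independent of $(\omega,\eta)$. By Lemma~\ref{l2}(ii), their covariances between the two times tend to $g^2(C^m(2t)-p)$ and $g^2(C^F(2t)-r)/T^2$. These vanish as $t\to\infty$, so
\begin{equation}\label{fast}
\lim_{t\to\infty}\lim_{N\to\infty}\E'(P'_tU)^2=0 .
\end{equation}

Next we move $f$ to the primed system. Let $\chi$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
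\[
\bar f(J,x')=1_{\Omega_N}\,\chi(h/n)\chi(k/n)\int_0^1f\,dx_1 .
\]
On $\Omega_N$ the gradients of $h$ and $k$ are bounded, and $\tilde w$ is bounded above and below where $|x_1|,|h|,|k|\le2n$. Hence $\E'|\nabla\bar f|^2\le C_n\E|\nabla f|^2+C/n^2$. Integrating $\partial f/\partial x_1$ shows likewise that the contribution of $\Omega_N\cap\{|x_1|,|h|,|k|\le n\}$ to $\E(f-\bar f)^2$ is at most $C_n\E|\nabla f|^2$. Let $n=n_N\to\infty$ slowly. Then $\E'|\nabla\bar f|^2\to0$ and $\E(f-\bar f)^2\to0$.

By Lemma~\ref{l1}, the left side of~\eqref{slow} is now $\E'[\bar fU]+o(1)$, and
\[
\E'[\bar fU]=\E'[\bar f\,P_t'U]+\E'[(\bar f-P_t'\bar f)U].
\]
Since $\E'(\bar f-P'_t\bar f)^2\le tT\,\E'|\nabla\bar f|^2\to0$, Eq.~\eqref{fast} proves the claim.

The function $f=P_{t_N}v_1$ has bounded fourth moment and $\E|\nabla f|^2\le C/t_N$. By truncation,~\eqref{slow} holds for it too. Therefore
\[
\nu^v\{0\}=\lim\E[fv_1]=\lim\E[f\hat v]\le\sqrt{\nu^v\{0\}\,\E_w\hat v^2}.
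\]
This says $(p,r)\le\Psi(p,r)$, and~\eqref{tarski} gives $(p,r)\le(p_*,r_*)$.

\subsection{Lower bound}
Fix $\lambda>0$ and let $R=\lambda(\lambda-L)^{-1}=\int_0^\infty\lambda e^{-\lambda t}P_t\,dt$. Let $p_\lambda$ and $r_\lambda$ be the integrals of $\lambda/(\lambda+u)$ against $\nu^m$ and $\nu^F$. Completing the square gives the standard variational bound
\begin{equation}\label{var}
\E[v_1Rv_1]\ge2\E[v_1f]-\E f^2-\frac T\lambda\E|\nabla f|^2 .
\end{equation}
The left side tends to $p_\lambda$ or $r_\lambda$. To build a trial function, set $\bar v=R'v'$, $\bar h=a\cdot\bar m$, $\bar k=-b\cdot\bar F/T$, and
\[
\delta_1=g^2\int\frac{\lambda u}{(\lambda+u)^2}\,\nu^m(du),\qquad\delta_2=\frac{g^2}{T^2}\int\frac{\lambda u}{(\lambda+u)^2}\,\nu^F(du).
\]
By~\eqref{PP}, under $\PP'$ the vector $(h,k,\bar h,\bar k)$ is asymptotically Gaussian. The spectral theorem gives
\begin{equation}\label{key}
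\E'h\bar h\to g^2p_\lambda,\qquad\E'\bar h^2\to g^2p_\lambda-\delta_1,\qquad\frac T\lambda\E'|\nabla\bar h|^2\to\delta_1 .
\end{equation}
The same holds for $k,\bar k$, with $g^2r_\lambda/T^2$ and $\delta_2$. The Dirichlet energy thus equals the missing variance. With independent standard Gaussians $z_1,z_2$, the fields $\omega=\bar h+\sqrt{\delta_1}z_1$ and $\eta=\bar k+\sqrt{\delta_2}z_2$ reproduce in the limit the single-neuron model at $(p_\lambda,r_\lambda)$. For the functions $\hat v$ of that model define
\[
\varphi(\bar h,\bar k)=\E_z\hat v(\omega,\eta).
\]
Gaussian integration by parts gives $\sqrt{\delta_j}\,\partial_j\varphi=\E_z[z_j\hat v]$. By Bessel's inequality,
\begin{equation}\label{bessel}
\varphi^2+\delta_1(\partial_1\varphi)^2+\delta_2(\partial_2\varphi)^2\le\E_z\hat v^2,
\end{equation}
with equality only if $\hat v$ is affine in $(z_1,z_2)$.

Take $f=1_{\Omega_N}\chi_\epsilon\,\varphi(\bar h,\bar k)$. Here $\chi_\epsilon\in[0,1]$ is a smooth function of the six overlaps $\ov{v'}{v'}$, $\ov{v'}{\bar v}$, $\ov{\bar v}{\bar v}$. It equals one near their limits, and vanishes if one of them is farther than $\epsilon$ from its limit. By Lemma~\ref{l1},
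\[
\E[v_1f]\to\E_w[v_\circ\hat v]=\E_w\hat v^2,\qquad\E f^2\to\E_w\varphi^2,
\]
and $\E|\nabla f|^2\le\E'[(W+o(1)e^{|k|})|\nabla f|^2]$.

To estimate the last term, note that $\E'\|\nabla\bar v\|^2=o(N)$. This follows from Lemma~\ref{l2}(i) by dominated convergence in $t$, because the mean squared Hilbert--Schmidt norm of $\nabla P_tv$ is at most $CN$ uniformly in $t$. Now condition on the primed system and integrate over $a,b$. On the support of $\chi_\epsilon$ the four fields have bounded variances. There are three contributions to $\nabla f$.

The first is $\varphi\nabla\chi_\epsilon$. It is negligible, since $|\nabla\chi_\epsilon|^2\le C_\epsilon(1+\|\nabla\bar m\|^2+\|\nabla\bar F\|^2)/N$ on $\Omega_N$. For the other two, split $a$ into its projection on the span of $m',\bar m$ and the orthogonal remainder, and split $b$ in the same way using $F',\bar F$. The projections have norm of order $N^{-1/2}$, so their contribution to $\nabla\bar h$ and $\nabla\bar k$ is also negligible. The two remainders are centered, and independent of each other and of $(h,k,\bar h,\bar k)$. Their cross term vanishes and their square terms factorize. On the support of $\chi_\epsilon$, the conditional mean of $W(\partial_j\varphi)^2$ is within $o_\epsilon(1)$ of $\E_w(\partial_j\varphi)^2$. With~\eqref{key} we obtain
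\[
\limsup_N\frac T\lambda\E|\nabla f|^2\le\E_w\big[\delta_1(\partial_1\varphi)^2+\delta_2(\partial_2\varphi)^2\big]+o_\epsilon(1).
\]
Insert this into~\eqref{var}, let $\epsilon\to0$ and use~\eqref{bessel}. The result is
\begin{equation}\label{super}
(p_\lambda,r_\lambda)\ge\Psi(p_\lambda,r_\lambda).
\end{equation}
If $p_\lambda<q$, then $\delta_1>0$, and the first component of~\eqref{super} is strict because $\hat m$ is not affine in $\omega$. Likewise the second component is strict if $r_\lambda<T$.

The curve $(p_\lambda,r_\lambda)$ is continuous and tends to $(q,T)$ as $\lambda\to\infty$. So for large $\lambda$ it exceeds $(p_*,r_*)$ strictly in both components. Suppose that this fails for some $\lambda>0$, and take the largest such $\lambda$. Then $(p_\lambda,r_\lambda)\ge(p_*,r_*)$, with equality in one component. In that component~\eqref{super} is strict, while $\Psi(p_\lambda,r_\lambda)\ge\Psi(p_*,r_*)=(p_*,r_*)$. This is a contradiction. Letting $\lambda\to0$ gives $(p,r)\ge(p_*,r_*)$.\qed

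\section{Fixed points of the cavity map}\label{aD}
\subsection{An identity}
Write $s=AV$, $\hat\xi=\E[\xi|\omega,Y]$, $\mathsf e=\E\Var(\phi(X)|\omega,Y)$ and $\mathcal D=\E\hat\xi^2-A\mathsf e$. The condition $(p,r)\le\Psi(p,r)$ reads
\begin{equation}\label{fp}
V\ge T+g^2\mathsf e,\qquad s\le g^2\E\hat\xi^2,
\end{equation}
with equalities at a fixed point. If $A>0$ and the second relation is an equality, the first is equivalent to
\begin{equation}\label{DT}
g^2\mathcal D\ge AT,
\end{equation}
again with equality at a fixed point.

Condition on $\omega$, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. Then $Y=\Phi(\xi)+\zeta$, where $\Phi(\xi)=\sqrt A\,\phi(\omega+\sqrt V\xi)$ satisfies $\Phi'^2\le s$. Decompose $\Phi=\E\Phi+\alpha\xi+\rho(\xi)$ with $\alpha=\E\Phi'$. Since $\Var(\Phi|Y)=\Var(\zeta|Y)$, the number $\mathcal D$ is the average over $\omega$ of
\[
\mathcal D_\omega=\|\E[\xi|Y]\|_2^2+\|\E[\zeta|Y]\|_2^2-1 .
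\]
Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[\xi-\Phi'\zeta\,|\,Y]=0 .
\end{equation}
Pass to the orthogonal pair $\alpha\xi+\zeta$ and $\xi-\alpha\zeta$, each of variance $1+\alpha^2$. Given $Y$, the first has the same conditional variance as $\rho$. By~\eqref{stein}, the second has the same conditional mean as $\rho'\zeta$. Hence
\begin{equation}\label{id}
(1+\alpha^2)\,\mathcal D_\omega=\|\E[\rho|Y]\|_2^2+\|\E[\rho'\zeta|Y]\|_2^2-\|\rho\|_2^2 .
\end{equation}

\begin{lemma}\label{l3}
If $s\le3/10$, then $\mathcal D\le0$.
\end{lemma}
\begin{proof}
Take a bounded $f$ with $\Var f(Y)=1$, and put $G(y)=\E f(y+\zeta)$. Let $a_0=\Var G(\Phi)$, $a_1=\E G'(\Phi)^2$ and $a_2=\E G''(\Phi)^2$. The Hermite expansion in $\zeta$ gives $a_0+a_1+a_2/2\le1$. The Poincar\'e inequality gives $a_0\le sa_1$. So
\[
(\E\rho f(Y))^2\le a_0\|\rho\|_2^2\le\frac s{1+s}\|\rho\|_2^2 .
\]
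Next let $H(\xi)=G'(\Phi)-\E G'(\Phi)$. Since $\E\rho'=0$,
\[
\E[\rho'\zeta f(Y)]=\E[\rho'H]=\E[\rho\,(\xi H-H')],\qquad\E(\xi H-H')^2=\E H^2+\E H'^2 .
\]
We have $\E H'^2\le sa_2$ and $\E H^2\le\min(a_1,sa_2)$. Bound the minimum by a convex combination with weight $\beta=4s/(1+2s)\le1$ on $a_1$. This gives $\E H^2+\E H'^2\le\beta(a_1+a_2/2)\le\beta$. Taking suprema over $f$, the right side of~\eqref{id} is at most $[s/(1+s)+\beta-1]\,\|\rho\|_2^2$. The bracket is at most $3/13+3/4-1<0$.
\end{proof}

\begin{lemma}\label{l4}
Let $K=\E\phi'(X)^2$. If $g\le3/2$, then $g^2-1/K\le3/10$ for all $T>0$.
\end{lemma}
\begin{proof}
We may assume $g>1$. Recall that $X$ has variance $\Delta$. Put $u=\E\phi'=1-q$, $y=u/K\ge1$ and $\delta=g^2-g\le3/4$. From $\phi'''=4\phi'-6\phi'^2$ we get $\E\phi'''=-2K(3-2y)$. The first and third Hermite coefficients of $\phi$ give
\begin{equation}\label{herm}
\frac1{g^2}>\frac q\Delta\ge K^2\Big[y^2+\frac23\Delta^2(3-2y)^2\Big].
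\end{equation}
In particular $gu<1$, so $\Delta>g^2(1-u)>\delta$.

The density $\phi'\gamma_\Delta/u$ has Fisher information $1/\Delta+2/y$, because $(\ln\phi')''=-2\phi'$. By the Cram\'er--Rao inequality its variance $\sigma^2$ is at least $\Delta y/(y+2\Delta)$. Integration by parts gives $\E\phi'''=u(\sigma^2-\Delta)/\Delta^2$. Comparing the two formulas for $\E\phi'''$ yields $\Delta(3-2y)\le y(y-1)$. This forces $y\ge1+0.36\,\delta$, since otherwise $1-0.72\,\delta<0.36(1+0.36\,\delta)$, which is false for $\delta\le3/4$.

Replace $\Delta$ by $\delta$ in the bracket of~\eqref{herm}. The bracket is then increasing in $y\ge1$. Evaluating it at $y=1+0.36\,\delta$, where $3-2y\ge0.46$, gives
\[
(gK)^{-2}\ge1+0.72\,\delta+0.27\,\delta^2\ge(g-0.3/g)^2 .
\]
For the last step, the difference of the two sides has derivative at most $1.125(2g-1)-2g+0.18<0$ on $[1,3/2]$, and at $g=3/2$ it equals $1.691875-1.69>0$.
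\end{proof}

\subsection{Proof of Theorem~\ref{t3}}
(a) At a fixed point with $A=0$, the Hermite expansion gives $p\le(g^2p/\Delta)\,q$. As $g^2q<\Delta$, this forces $p=0$.

Suppose now that a fixed point has $A>0$. By~\eqref{stein} and Cauchy--Schwarz,
\[
1=\big(\E[(\xi-\Phi'\zeta)(\xi-\hat\xi)]\big)^2\le(1+sK)(1-\E\hat\xi^2),
\]
which is the van Trees inequality. With $s=g^2\E\hat\xi^2$ it gives $s\le g^2-1/K$. If $g\le3/2$, Lemmas~\ref{l3} and~\ref{l4} give $\mathcal D\le0$, contradicting~\eqref{DT}.

For general $g$, a law with mean $\hat\xi$ has relative entropy at least $\hat\xi^2/2$ with respect to the standard Gaussian. So the mutual information satisfies $\E\hat\xi^2\le2I(\xi;Y|\omega)\le Aq$. Then $AV\le g^2Aq$, and $T\le V<g^2$.

(b) Fix $\epsilon\le1/25$ so small that $4e^{-1/(50\epsilon)}<\epsilon^2$. Take $A=1/(25\epsilon)\ge1$, $V=\epsilon^2g^2$ and any $T\le\epsilon^2g^2/2$. We let $g\to\infty$, with errors uniform in $T$. As shown after~\eqref{herm}, $\Delta>g^2-g$ for any $g>1$, and also $\Delta\le2g^2$. Hence $(V,A)$ corresponds to a point of the rectangle, $q\to1$, and $\phi(X)-\sgn X\to0$ in probability.

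Estimating $\phi(X)$ by $\sgn Y$ gives $\mathsf e\le2e^{-A/2}+o(1)<\epsilon^2/2$. This is the first inequality of~\eqref{fp}. The event $\mathcal O=\{|\omega|\le\sqrt V\}$ has probability at least $\epsilon/2$, and
\[
\E[\xi\sgn(Y)1_{\mathcal O}]\ge2\gamma_1(1)\,\PP(|\zeta|\le1)\,\PP(\mathcal O)-o(1)\ge0.32\,\PP(\mathcal O).
\]
By Cauchy--Schwarz, $\E\hat\xi^2\ge\epsilon/20>s/g^2$, which is the second inequality. By~\eqref{tarski}, $p_*\ge(\Delta-V)/g^2\ge q-\epsilon^2\ge1/2$.\qed

\subsection{Proof of Theorem~\ref{t4}}
As $T\to0$ we have $\Delta\to\Delta_*$. Suppose that also $V\to0$ and $s\to s_0\in[0,\infty)$, and write $\omega=\sqrt{\Delta-V}z$. At fixed $z$, Taylor's formula gives $\alpha\to\sqrt{s_0}\,\phi'$ and
\[
\frac{\phi(X)-\phi(\omega)}{\sqrt V}\to\phi'\xi,\qquad
\frac{\rho}{\sqrt V}\to\sqrt{s_0}\,\phi''\,\frac{\xi^2-1}2,\qquad
\frac{\rho'}{\sqrt V}\to\sqrt{s_0}\,\phi''\xi,
\]
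with the derivatives evaluated at $\sqrt{\Delta_*}z$. All moments are bounded uniformly in $z$. The law of $(\xi,Y-\Phi(0))$ converges in total variation to that of $(\xi,\alpha\xi+\zeta)$, so the norms of conditional means converge too. In this linear limit, with $\tilde Y=(\alpha\xi+\zeta)/\sqrt{1+\alpha^2}$,
\[
\E[\xi^2-1|\tilde Y]=\frac{\alpha^2(\tilde Y^2-1)}{1+\alpha^2},\qquad\E[\xi\zeta|\tilde Y]=\frac{\alpha(\tilde Y^2-1)}{1+\alpha^2}.
\]
Using~\eqref{id} and dominated convergence in $z$, we find
\begin{equation}\label{lim}
\frac{\mathsf e}V\to\E_*\frac{\phi'^2}{1+s_0\phi'^2},\qquad
\E\hat\xi^2\to\E_*\frac{s_0\phi'^2}{1+s_0\phi'^2},\qquad
\frac{\mathcal D}V\to\frac{s_0}2\,\E_*\frac{\phi''^2(2s_0\phi'^2-1)}{(1+s_0\phi'^2)^3}.
\end{equation}

Consider a sequence of fixed points with $T,V\to0$. They have $s\le g^2$. The first equation of~\eqref{fp} forces every limit $s_0$ to satisfy $s_0\ge s_*>0$, and the second then gives $s_0=s_*$. Equality in~\eqref{DT} becomes
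\begin{equation}\label{sqrt}
\frac{2T}{g^2V^2}\to\kappa(g).
\end{equation}
If $\kappa<0$ no such sequence exists. Since $q-p_*=(V-T)/g^2$ at the largest fixed point, the first claim follows.

If $\kappa>0$, take $V=2\sqrt{2T/(g^2\kappa)}$. By~\eqref{lim} and the intermediate value theorem there is $s\to s_*$ with $s=g^2\E\hat\xi^2$. For small $T$ this point lies in the rectangle, and $g^2\mathcal D/(AT)\to4$. So~\eqref{fp} holds. By~\eqref{tarski} the largest fixed point has $V\to0$, and~\eqref{sqrt} gives the stated asymptotics.

It remains to determine the signs. Jensen's inequality in~\eqref{kappa} gives $s_*\le g^2-1/\E_*\phi'^2$. For $g\le3/2$ this is at most $3/10$, by Lemma~\ref{l4} with $T\to0$, so $\kappa<0$. As $g\to\infty$, we have $\Delta_*/g^2\to1$ and $g^2\E_*\phi'^2\to\infty$. Hence $s_*\to\infty$, while $s_*\le g^2$. Substituting $y=s_*\phi'(x)^2$ on $x>0$ gives
\[
s_*\sqrt{2\pi\Delta_*}\,\kappa=2\int_0^{s_*}e^{-x^2/2\Delta_*}\phi(x)\,\frac{2y-1}{(1+y)^3}\,dy .
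\]
At fixed $y$ we have $x\to\infty$ and $x=O(\ln g)$. By dominated convergence the right side tends to $2\int_0^\infty(2y-1)(1+y)^{-3}dy=1$.\qed

\end{document}
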